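# Sharp Minimax Risk of Concept-Based In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) lets a large language model (LLM) answer a query from a few labelled demonstrations. For concept-based ICL (CB-ICL), Tang, Peng and Huang bounded the mean-squared excessive risk by $K\kappa v/n$. Here $K$ is the embedding dimension, $n$ is the number of demonstrations, $v$ measures label noise, and $\kappa$ is the largest eigenvalue of a matrix comparing the query with the demonstrations. We determine the minimax risk up to absolute constants, in terms of the whole spectrum of this matrix, when $\kappa\le n$ and mild size conditions hold. The risk is the root of an explicit scalar equation. It is attained without tuning by projecting the CB-ICL prediction onto the probability simplex. In particular, the projected prediction has risk $O(\sqrt{\kappa\log(2n)/n})$ for every embedding dimension and every number of labels, whereas the original prediction can have constant risk at $\kappa=2$.

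## 1 Introduction

LLMs can carry out a new task from demonstrations in the prompt, with their parameters held fixed (Brown et al., 2020). A theory of this ability should say how many demonstrations are needed and how closely they must resemble the query.

Tang, Peng and Huang (2026), abbreviated TPH, study these questions in a model where the label distribution is linear in a frozen embedding. Their main result, Theorem 4.2 of that paper, is

$$
\text{excessive risk}\ \le\ \frac Kn\,\lambda_1\big(\mathbf F(x_Q)\mathbf F_n^{-1}\big)\,\lambda_1(\mathbf A). \tag{1}
$$

The matrices $\mathbf F(x_Q)$ and $\mathbf F_n$ are the Gram matrices of the query and the demonstrations, and $\mathbf A$ is the covariance of the labels. At constant noise, (1) requires $n\gg K$. It also leaves open whether another predictor can do better.

We find the optimal replacement for (1). Let $\kappa_1\ge\kappa_2\ge\cdots$ bound the eigenvalues of $\mathbf F(x_Q)\mathbf F_n^{-1}$, put $s_j=\kappa_j/n$, and let $v$ bound $\lambda_1(\mathbf A)$. The minimax risk has order $\min\{1,\Psi\}$, where

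$$
\Psi=\sum_{j=1}^{d}s_j\,v^{\max\{1,\ \Psi^2/s_j\}} \tag{2}
$$

and $d$ is an explicit effective dimension. The contributions are as follows.

- We prove the upper bound $48\Psi$ for the projected CB-ICL predictor on every complete and sufficient prompt. This predictor also satisfies (1), and it uses neither $v$ nor the bounds $\kappa_j$.
- We prove a matching lower bound for all predictors. The hard instances satisfy all the assumptions of TPH, including their normalization of the embedding.
- We obtain the sharp bound that is independent of the embedding dimension and the number of labels. In high dimension, the noise level enters only through $\log(1/v)$.
- We extend the upper bound to insufficient prompts and incomplete embeddings. We also bound the label error probability, with an exponent of optimal order.

## 2 Related Works

### 2.1 Statistical Theory of In-Context Learning

ICL has been described as Bayesian inference (Xie et al., 2022) and as regression performed within the prompt (Garg et al., 2022). TPH analyze least squares with categorical labels and arbitrary demonstration inputs. Their appendix computes its exact risk as a trace, so no further analysis of their predictor can improve on that trace.

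Liu et al. (2026) continue this work for maximum likelihood in smooth parametric models under Kullback–Leibler loss. They obtain an asymptotic trace formula and, for exponential families, a finite-sample bound with remainders polynomial in $K$. W. Tang et al. (2026) obtain bounds whose leading term involves the dimension of an assumed concept subspace. Our upper bound assumes no low-dimensional structure and can be polynomially smaller than the trace.

### 2.2 Minimax Estimation under Convex Constraints

Donoho and Johnstone (1994) showed that nonlinear estimators outperform linear ones on $\ell_1$ balls in Gaussian noise. Birgé and Massart (2001) treat weighted $\ell_p$ bodies. Projecting a noisy vector onto a polytope is also a standard device, in convex aggregation (see Tsybakov, 2003, for the rates) and in private query release (Nikolov et al., 2013). With $M$ labels, the usual analysis of this device gives $O(\sqrt{\kappa_1\log(M)/n})$ in our setting. These works are the closest precedents for our method, and we take from them both the projection argument and the use of sparse priors.

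General optimality results cover scalar linear functionals (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019) and direct Gaussian observations (Neykov, 2022). In CB-ICL, a vector is observed indirectly through categorical labels, and the Gaussian rates give the wrong dependence on $v$. What is new here is the rate (2), its effective dimension, and the matching constructions within the CB-ICL model.

## 3 CB-ICL Model Formulation

We use the model of TPH. Throughout, $\|\cdot\|$ is the Euclidean norm and $e_y$ is a standard basis vector. We write $\lambda_j$ for the $j$th largest eigenvalue, taken to be zero beyond the size of the matrix.

**Prompt Assumptions.** The inputs $x_1,\dots,x_n$ and the query $x_Q$ are fixed and arbitrary. The labels $Y_i\in\{1,\dots,M\}$, with $M\ge2$, are independent with distributions $\phi_i=P_{Y|X}(\cdot|x_i)$. The target is $\phi_Q=P_{Y|X}(\cdot|x_Q)$. Put

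$$
\mathbf A_i=\operatorname{diag}(\phi_i)-\phi_i\phi_i^{\mathrm T},\qquad
\mathbf A=\operatorname{diag}(\mathbf A_1,\dots,\mathbf A_n).
$$

We always have $\lambda_1(\mathbf A)\le1/2$, since the entries of a unit vector lie in an interval of length $\sqrt2$.

**Semantic Embeddings.** The embedding $f(x)\in\mathbb R^{K\times M}$ has columns $f(x,y)$. It is *normalized*: its last row is constant and equal to $1/\sqrt M$, and every other row has zero sum and unit norm. We write

$$
P_{Y|X}(\cdot|x)=f(x)^{\mathrm T}\alpha+R(x),
$$

where $\alpha$ is the concept and $R$ is a residual. The model is *complete* if $R=0$.

**Concept Extractor and Predictors.** Let $\mathbf F(x)=f(x)f(x)^{\mathrm T}$ and $\mathbf F_n=\frac1n\sum_i\mathbf F(x_i)$. The prompt is *sufficient* if $\mathbf F_n$ is invertible. The predictor of TPH and its projection onto the probability simplex $\Delta_M$ are

$$
\hat P=f(x_Q)^{\mathrm T}\mathbf F_n^\dagger\,\frac1n\sum_{i=1}^nf(x_i,Y_i),
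\qquad
\tilde P=\arg\min_{q\in\Delta_M}\|q-\hat P\|.
$$

The projection is the sparsemax map of Martins and Astudillo (2016). It has the form $\tilde P_y=(\hat P_y-\theta)_+$ and takes $O(M\log M)$ operations. In particular, it leaves the predicted label $\hat y\in\arg\max_y\hat P_y$ unchanged.

**Mean-Squared Excessive Risk.** The risk of a predictor $P'$ is $\mathbb E\|P'-\phi_Q\|^2$, with the expectation taken over the labels. Since $\phi_Q\in\Delta_M$, projection never increases the loss.

## 4 Theoretical Analyses of CB-ICL

### 4.1 Complete and Sufficient Models

Fix $v\in(0,1/2]$ and a sequence $\kappa_1\ge\kappa_2\ge\cdots\ge0$, and put $s_j=\kappa_j/n$. For an integer $d\ge0$, let $\Psi_d$ be the nonnegative solution of (2), where terms with $s_j=0$ are zero. The solution exists and is unique because the right side is continuous and nonincreasing in $\Psi$.

We first record what a small covariance implies about a label. Part (a) is a multiclass form, up to a constant, of the Bernoulli inequality of Kearns and Saul (1998).

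**Lemma 4.1.** *Suppose $\lambda_1(\mathbf A_i)\le v$.*

*(a) For every $c\in\mathbb R^M$, $\ \log\mathbb E\exp\big(c^{\mathrm T}(e_{Y_i}-\phi_i)\big)\le2\|c\|^2/\log(1/v)$.*

*(b) We have $\operatorname{tr}\mathbf A_i\le1$. If $Mv<1$, then $\operatorname{tr}\mathbf A_i\le4v$.*

*Proof.* See Appendix A.1.

**Theorem 4.2 (Upper bound).** *Let the model be complete and the prompt sufficient. Suppose $\lambda_1(\mathbf A)\le v$ and $\lambda_j(\mathbf F(x_Q)\mathbf F_n^{-1})\le\kappa_j$ for all $j$. With $d=\min\{K,M,\lceil\operatorname{tr}\mathbf A/v\rceil\}$,*

$$
\mathbb E\|\tilde P-\phi_Q\|^2\le\min\Big\{v\sum_{j\le d}s_j,\ 48\Psi_d\Big\}. \tag{3}
$$

*Proof.* See Appendix A.2.

The first term in (3) is at most $K\kappa_1v/n$, so (3) is never worse than (1).

To state optimality, call $\alpha$ *admissible* if $f(x)^{\mathrm T}\alpha$ is a probability vector for every input and $\lambda_1(\mathbf A)\le v$. Define

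$$
\mathcal R^*=\sup_{f,\,x^n,\,x_Q}\ \inf_{P'}\ \sup_{\alpha\text{ admissible}}\mathbb E\|P'-\phi_Q\|^2 .
$$

The outer supremum ranges over normalized embeddings of dimension at most $K$ with $M$ labels, and over sufficient prompts with $\lambda_j(\mathbf F(x_Q)\mathbf F_n^{-1})\le\kappa_j$ for all $j$. The predictor may use the labels, the inputs, the embedding and $v$.

**Theorem 4.3 (Minimax risk).** *Let $K,M,n\ge8$, $\kappa_1\le n$ and $\kappa_4\ge2$. Put*

$$
d^*=\begin{cases}\min\{K,M,n\},&Mv<1,\\ \min\{K,M,\lfloor n/v\rfloor\},&Mv\ge1.\end{cases}
$$

*Then*

$$
2^{-14}\min\{1,\Psi_{d^*}\}\le\mathcal R^*\le192\min\{1,\Psi_{d^*}\},
$$

*and $\tilde P$ achieves the upper bound. If admissibility also requires $\max_yP_{Y|X}(y|x_i)\ge1-v/2$ for all $i$, the same statement holds with $d^*=\min\{K,M,n\}$ for every $M\ge8$.*

*Proof.* See Appendix A.3.

The condition $\kappa_4\ge2$ leaves room for three bounded eigenvalues that arise from normalization. Taking a constant sequence answers the question in the parameters of (1).

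**Corollary 4.4.** *Let $\kappa_j=\kappa$ for all $j$, and put $s=\kappa/n$. Up to a factor $\sqrt2$,*

$$
\Psi_d\asymp\begin{cases}dsv,&dv\sqrt s\le1,\\[4pt]
\sqrt{\dfrac{s\log(d\sqrt s)}{\log(1/v)}},&dv\sqrt s>1.\end{cases} \tag{4}
$$

*Under the assumptions of Theorem 4.2, for all $K$ and $M$,*

$$
\mathbb E\|\tilde P-\phi_Q\|^2\le48\sqrt{\frac\kappa n\Big(2+\frac{\log n}{\log(1/v)}\Big)}. \tag{5}
$$

*If $n\ge8$, $2\le\kappa\le n$ and $K,M\ge n/v$, then $\mathcal R^*$ is within an absolute constant of the minimum of $1$ and the right side of (5).*

*Proof.* See Appendix B.1.

These results have the following consequences.

- **The cost of dimension saturates.** In (4), the risk grows linearly in $d$ until $d=1/(v\sqrt s)$, and then only through a logarithm. Embedding dimensions beyond $\min\{M,n/v\}$ do not change its order.
- **Projection is needed.** The risk of $\hat P$ can be of order $\min\{K,M,n\}\kappa v/n$ (Appendix B.2). For $K=M=n$, $\kappa=2$ and $v=1/2$, this stays bounded away from zero, while (5) tends to zero.
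- **Small covariance and confident labels have different effects.** If every demonstration has a label of probability at least $1-v/2$, the risk is at most $\kappa v$ in every dimension. If only $\lambda_1(\mathbf A)\le v$ is known, the minimax risk in high dimension is at least of order $\sqrt{\kappa/n}$, however small $v$ is.
- **The whole spectrum matters.** Among risk guarantees that depend only on the spectral bounds, $v$, $K$, $M$ and $n$, the quantity $\min\{1,\Psi_{d^*}\}$ is the best possible up to constants. It therefore refines the similarity score $\lambda_1^{-1}$ of TPH.

### 4.2 Insufficient and Incomplete Models

Without completeness or sufficiency, $\hat P$ has bias

$$
b=\mathbb E\hat P-\phi_Q
=-f(x_Q)^{\mathrm T}(\mathbf I-\mathbf F_n^\dagger\mathbf F_n)\alpha
+\frac1nf(x_Q)^{\mathrm T}\mathbf F_n^\dagger\sum_if(x_i)R(x_i)-R(x_Q).
$$

The improvement in the variance term comes with no increase in the bias term.

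**Theorem 4.5.** *For any prompt and residual, suppose $\lambda_1(\mathbf A)\le v$ and $\lambda_j(\mathbf F(x_Q)\mathbf F_n^\dagger)\le\kappa_j$ for all $j$. With $d$ as in Theorem 4.2,*

$$
\mathbb E\|\tilde P-\phi_Q\|^2\le\|b\|^2+\min\Big\{v\sum_{j\le d}s_j,\ 48\Psi_d\Big\}.
$$

*Proof.* See Appendix A.2.

When $R=0$, the term $\|b\|^2$ is exactly the insufficiency penalty in Theorem 4.3 of TPH.

### 4.3 The Label Prediction Error

TPH convert (1) into a guarantee on the predicted label whose error term decays as $K/n$. The error probability in fact decays exponentially, uniformly in $K$ and $M$. Let $y^*$ be the most likely query label, and let $\delta$ be the gap between the two largest entries of $\phi_Q$.

**Theorem 4.6.** *Under the assumptions of Theorem 4.2, put $\kappa=\kappa_1$. If $\delta^2\ge128\kappa/n$, then*

$$
\Pr(\hat y\ne y^*)\le\frac n4\,v^{\,n\delta^2/(512\kappa)}.
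$$

*Conversely, let $K,M\ge8$, $\kappa\ge2$ and $128\kappa/n\le\delta^2\le1/16$. There are a sufficient prompt with $\lambda_1(\mathbf F(x_Q)\mathbf F_n^{-1})\le\kappa$ and two admissible concepts of gap $\delta$ such that every label predictor errs with probability at least $v^{11n\delta^2/\kappa}$ under one of them.*

*Proof.* See Appendix A.4.

## 5 Examples

The table compares orders of magnitude as $n\to\infty$. The trace bound is the first term of (3). The standard projection bound is $\sqrt{\kappa_1\log(M)/n}$. The last column follows from Theorem 4.3 and Appendix B.1.

| $K=M$ | $\kappa_j$ | $v$ | Bound (1) | Trace bound | Standard projection bound | Minimax risk |
|---|---|---|---|---|---|---|
| $2^n$ | $2$ | $1/2$ | $2^n/n$ | $1$ | $1$ | $\sqrt{\log(n)/n}$ |
| $n$ | $8j^{-1/2}$ | $1/2$ | $1$ | $n^{-1/2}$ | $\sqrt{\log(n)/n}$ | $n^{-2/3}$ |
| $n$ | $2$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $\sqrt{\log(n)/n}$ | $n^{-1/2}$ |

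In the last row, Gaussian noise with the same covariance would allow risk $O(n^{-5/8}\sqrt{\log n})$. The categorical problem is thus polynomially harder than its Gaussian approximation.

## 6 Conclusion

Equation (2) gives the minimax risk of CB-ICL up to absolute constants, and a single projection attains it simultaneously over spectra, noise levels and dimensions. The upper bounds hold for every prompt. Optimality is in the worst case over prompts with given spectral bounds, so an individual prompt may be easier. We have not determined the minimax risk for $\kappa_1>n$ or optimized the constants.

## References

- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.
- L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3, 2001.
- T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.
- L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
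- D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 99, 1994.
- S. Garg, D. Tsipras, P. Liang and G. Valiant. What can transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.
- A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 37, 2009.
- M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
- Z. Liu, H. Tang and S.-L. Huang. A theoretical interpretation of in-context learning via probabilistic modeling. arXiv:2606.28926, 2026.
- A. Marshall, I. Olkin and B. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
- A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.
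- A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- H. Tang, T. Peng and S.-L. Huang. On theoretical interpretations of concept-based in-context learning. *ICLR*, 2026. arXiv:2509.20882.
- W. Tang, X. Jiang, F. Karray and L. Hu. In-context learning operates as concept subspace learning. arXiv:2605.18830, 2026.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- S. M. Xie, A. Raghunathan, P. Liang and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 4.1

(a) Put $X=c^{\mathrm T}(e_{Y_i}-\phi_i)$, $z=\sqrt2\|c\|$ and $L=\log(1/v)>1/2$. Then $\mathbb EX=0$, $|X|\le z$ and $\mathbb EX^2\le vz^2/2$.

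If $z\ge L$, then $\log\mathbb Ee^X\le z\le z^2/L$. If $z<L$, we use that $(e^x-1-x)/x^2$ is increasing to get

$$
\mathbb Ee^X\le1+\frac{e^L}{L^2}\mathbb EX^2\le1+\frac{z^2}{2L^2}\le e^{z^2/L}.
$$

(b) Let $p=\phi_i(y)$ be the largest entry of $\phi_i$. Then $\operatorname{tr}\mathbf A_i=1-\|\phi_i\|^2\le\min\{1,2(1-p)\}$. Evaluating the quadratic form of $\mathbf A_i$ at $e_y-\mathbf 1/M$ gives

$$
p(1-p)\le v(1-1/M).
$$

If $Mv<1$, the right side is less than $\frac1M(1-\frac1M)$. Since $p\ge1/M$, this forces $p>1-1/M\ge1/2$. Hence $1-p\le2v$. ∎

### A.2 Proofs of Theorems 4.2 and 4.5

It suffices to prove Theorem 4.5, since $b=0$ in the complete and sufficient case. We use three standard facts (Marshall et al., 2011):

1. For positive semidefinite $U$ and $V$, $\operatorname{tr}(UV)\le\sum_j\lambda_j(U)\lambda_j(V)$.
2. The sum of any $k$ diagonal entries of a symmetric matrix is at most the sum of its $k$ largest eigenvalues.
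3. If $r$ and $s$ are nonincreasing and $\sum_{j\le k}r_j\le\sum_{j\le k}s_j$ for all $k\le d$, then $\sum_{j\le d}G(r_j)\le\sum_{j\le d}G(s_j)$ for every increasing convex $G$.

Define

$$
B_i=\tfrac1nf(x_Q)^{\mathrm T}\mathbf F_n^\dagger f(x_i),\qquad
B=[B_1,\dots,B_n],\qquad
Z=\sum_iB_i(e_{Y_i}-\phi_i).
$$

Then $\hat P-\phi_Q=b+Z$ and $BB^{\mathrm T}=\frac1nf(x_Q)^{\mathrm T}\mathbf F_n^\dagger f(x_Q)$. Thus $\lambda_j(BB^{\mathrm T})\le s_j$, and $B$ has rank at most $\min\{K,M\}$. The eigenvalues of $\mathbf A$ lie in $[0,v]$ and sum to $\operatorname{tr}\mathbf A$. Fact 1 therefore gives

$$
\mathbb E\|Z\|^2=\operatorname{tr}(B^{\mathrm T}B\mathbf A)\le v\sum_{j\le d}s_j. \tag{6}
$$

This proves the first bound. It also settles the case $\Psi_d=0$, so assume $t:=\Psi_d>0$.

Let $S_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$, applied to vectors coordinatewise. The first lemma shows that projection is insensitive to small coordinates of the noise.

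**Lemma A.1.** *For every $\tau>0$, $\ \mathbb E\|\tilde P-\phi_Q\|^2\le\|b\|^2+8\tau+\mathbb E\|S_\tau(Z)\|^2$.*

*Proof.* Put $D=\tilde P-\phi_Q$ and $Z'=S_\tau(Z)-\mathbb ES_\tau(Z)$. Since $\mathbb EZ=0$ and $\|Z-S_\tau(Z)\|_\infty\le\tau$, we have $\|Z-Z'\|_\infty\le2\tau$. Also $\|D\|_1\le2$. The optimality condition for the projection gives

$$
\|D\|^2\le\langle b+Z,D\rangle\le\tfrac12\|b+Z'\|^2+\tfrac12\|D\|^2+4\tau.
$$

Rearrange and take expectations, using $\mathbb EZ'=0$ and $\mathbb E\|Z'\|^2\le\mathbb E\|S_\tau(Z)\|^2$. ∎

The second lemma bounds the tail of a coordinate in proportion to its variance. This lets us sum over labels without a factor $M$. The proof uses the leave-one-out identity of Stein's method (Chen et al., 2011). Put $r_y=(BB^{\mathrm T})_{yy}$, and note that $Z_y=0$ if $r_y=0$.

**Lemma A.2.** *If $r_y>0$, $z\ge0$ and $\tau\ge z+\sqrt{2r_y}$, then*

$$
\mathbb ES_\tau(Z_y)^2\le2v^{z^2/(8r_y)}\,\mathbb EZ_y^2 .
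$$

*Proof.* Write $Z_y=\sum_iX_i$ with $X_i=e_y^{\mathrm T}B_i(e_{Y_i}-\phi_i)$. The $X_i$ are independent and centered, and $|X_i|\le\sqrt{2r_y}$. By Lemma 4.1(a), for every real $\theta$,

$$
\log\mathbb Ee^{\theta(Z_y-X_i)}\le2\theta^2r_y/\log(1/v).
$$

Chernoff's bound then gives $\Pr(|Z_y-X_i|>z)\le2v^{z^2/(8r_y)}$. Next,

$$
\mathbb ES_\tau(Z_y)^2\le\mathbb E\,Z_yS_\tau(Z_y)
=\sum_i\mathbb E\,X_i\big[S_\tau(Z_y)-S_\tau(Z_y-X_i)\big].
$$

The bracket has absolute value at most $|X_i|$, and it vanishes when $|Z_y-X_i|\le z$. By independence, the sum is at most $\sum_i\mathbb EX_i^2\,\Pr(|Z_y-X_i|>z)$. ∎

Take $\tau=5t$ and define

$$
\omega(r)=(1-t^2/r)_++v^{t^2/r},\qquad\omega(0)=0.
$$

The function $\omega$ is increasing. The function $r\omega(r)=(r-t^2)_++rv^{t^2/r}$ is increasing and convex. For every $y$,

$$
\mathbb ES_\tau(Z_y)^2\le2\omega(r_y)\,\mathbb EZ_y^2. \tag{7}
$$

For $r_y\le2t^2$ this follows from Lemma A.2 with $z=3t$. For $r_y>2t^2$ it holds because $2\omega(r_y)\ge1$.

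Order the labels so that $r_1\ge r_2\ge\cdots$. Since $\mathbb EZ_y^2\le vr_y$, Facts 2 and 3 give

$$
\sum_{y\le d}\omega(r_y)\,\mathbb EZ_y^2\le v\sum_{j\le d}s_j\omega(s_j).
$$

For $y>d$, Fact 2 gives $r_y\le\bar s:=\frac1d\sum_{j\le d}s_j$. By (6) and Jensen's inequality,

$$
\sum_{y>d}\omega(r_y)\,\mathbb EZ_y^2\le vd\,\bar s\,\omega(\bar s)\le v\sum_{j\le d}s_j\omega(s_j).
$$

Finally, $v\omega(s)\le2v^{\max\{1,t^2/s\}}$ for all $s>0$. Together with (7) and (2), these bounds yield $\mathbb E\|S_\tau(Z)\|^2\le8t$. Lemma A.1 now bounds the risk by $\|b\|^2+48t$. ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** Lemma 4.1(b) gives $d\le4d^*$. Under the additional condition on the labels, $\operatorname{tr}\mathbf A_i\le v$, so $d\le\min\{K,M,n\}$. The terms of (2) are nonincreasing in both $j$ and $\Psi$, which implies $\Psi_d\le4\Psi_{d^*}$. The claim follows from Theorem 4.2 and $\|\tilde P-\phi_Q\|^2\le2$.

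**Lower bound.** We define a family of label distributions, realize it by a normalized embedding, bound its Bayes risk, and then choose its parameters. Write $\mathbf u=\mathbf 1/M$.

A *block model* has $J\le M/2$ indices, partitioned into blocks, and amplitudes $1/2\ge a_1\ge\dots\ge a_J>0$. Each block is assigned $m$ demonstrations of its own, and at most $n/3$ demonstrations are assigned in total. The remaining demonstrations are called *anchors*. The input set consists of $n+1$ distinct points $x_1,\dots,x_n,x_Q$. The model also has a baseline distribution $\nu$ and a label $y(j)$ for each index, of one of two types.

- **Peaked.** The blocks are singletons, $\nu=\frac v2e_1+(1-\frac v2)e_2$, and $y(j)=1$.
- **Diffuse**, available when $Mv\ge1$. Put $N=\max\{8,\lceil1/v\rceil\}\le M$, and let $\nu$ be uniform on the first $N-4$ and the last four labels. Blocks have size at most $N/2$. The indices in a block have distinct labels $y(j)\le N/2$.

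Put $p=\nu(y(j))^m$, which does not depend on $j$. For either type, every block $C$ and all real $c_j$,

$$
\Big\|\sum_{j\in C}c_j(e_{y(j)}-\nu)\Big\|^2\ge\frac12\sum_{j\in C}c_j^2. \tag{8}
$$

Indeed, the Gram matrix of these vectors is $2(1-v/2)^2$ in the peaked case and $\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/N$ in the diffuse case.

Call $\beta\in\{0,1\}^J$ *feasible* if it has at most one nonzero entry in each block and $\sum_ja_j\beta_j\le1$. It defines label distributions as follows. Anchors always have label 1. If $\beta_j=1$, all demonstrations in the block of $j$ have label $y(j)$. In a block where $\beta$ vanishes, the labels have distribution $\nu$. At the query,

$$
\phi_Q=\mathbf u+\sum_ja_j\beta_j(e_j-\mathbf u). \tag{9}
$$

This is a probability vector, and $\lambda_1(\mathbf A)\le v$. In the peaked case, every demonstration has a label of probability at least $1-v/2$.

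**Lemma A.3.** *Every block model has a normalized embedding of dimension at most $2J+3$ for which the prompt is sufficient and every feasible $\beta$ gives a complete model. The nonzero eigenvalues of $\mathbf F(x_Q)\mathbf F_n^{-1}$ form two lists. The first has at most three entries, each at most $2$. The second has at most $J$ entries, and its $j$th largest is at most $4na_j^2/m$.*

*Proof.* Define functions from inputs to $\mathbb R^M$ as follows.

- Let $g_0$ equal $\nu-\mathbf u$ on block demonstrations, $e_1-\mathbf u$ on anchors, and $0$ at $x_Q$.
- For $j\ge1$, let $g_j$ equal $e_{y(j)}-\nu$ on the block of $j$, $a_j(e_j-\mathbf u)$ at $x_Q$, and $0$ elsewhere.

The conditional distribution defined by $\beta$ is $\mathbf u+g_0+\sum_j\beta_jg_j$. Each $g_j(x)$ has zero sum, norm at most $\sqrt2$, and equal entries on the last four labels.

Let $w_0,w_1,w_2$ be an orthonormal basis of the zero-sum vectors supported on the last four labels. These vectors are orthogonal to every $g_j(x)$. Put $\rho_j(x)=(1-\|g_j(x)\|^2/4)^{1/2}$ and $h_0(x)=\rho_0(x)w_0$. For $j\ge1$, put

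$$
h_j(x)=\begin{cases}\rho_j(x_Q)w_1+\sqrt{1-\rho_j(x_Q)^2}\,w_2,&x\text{ an anchor},\\ \rho_j(x)w_1,&\text{otherwise}.\end{cases}
$$

The $2J+2$ functions $h_j\pm g_j/2$ have zero sum and unit norm at every input. As the rows of $f$, take a maximal linearly independent subfamily together with the constant $\mathbf 1/\sqrt M$. This embedding is normalized, and its rows span

$$
\mathcal V=\operatorname{span}\{\mathbf 1\}\oplus\operatorname{span}\{h_j\}\oplus\operatorname{span}\{g_j\}.
$$

In particular, every feasible $\beta$ gives a complete model.

The matrices $\mathbf F(x_Q)$ and $\mathbf F_n$ represent the quadratic forms $\|g(x_Q)\|^2$ and $\|g\|_n^2:=\frac1n\sum_i\|g(x_i)\|^2$ on $\mathcal V$. The three summands are orthogonal at every input, so we compare the forms on each summand separately. On the constants they agree.

For $h=\sum_jc_jh_j$ and an anchor $x$, the bound $\rho_0(x)^2\ge3/4$ gives

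$$
\|h(x_Q)\|^2=c_0^2+\Big(\sum_{j\ge1}c_j\rho_j(x_Q)\Big)^2\le\tfrac43\|h(x)\|^2\le2\|h\|_n^2.
$$

The last step uses that there are at least $2n/3$ anchors. The query form has rank at most two on this summand.

For $g=\sum_jc_jg_j$, let $\sum'$ denote summation over block demonstrations. By (8),

$$
\frac m2\sum_{j\ge1}c_j^2
\le{\sum}'\|g(x_i)-c_0g_0(x_i)\|^2
\le2{\sum}'\|g(x_i)\|^2+2c_0^2{\sum}'\|\nu-\mathbf u\|^2
\le2n\|g\|_n^2.
$$

The last step holds because $\|\nu-\mathbf u\|\le\|e_1-\mathbf u\|$ and the anchors outnumber the block demonstrations. Also $\|g(x_Q)\|^2\le\sum_{j\ge1}a_j^2c_j^2$. Therefore

$$
\|g(x_Q)\|^2\le\frac{4na_j^2}{m}\|g\|_n^2\qquad\text{whenever }c_1=\dots=c_{j-1}=0.
$$

The query form has rank at most $J$ on this summand.

These comparisons show that a member of $\mathcal V$ that vanishes on the demonstrations also vanishes at $x_Q$. Hence $\mathbf F_n$ is invertible. The eigenvalue bounds follow from the Courant–Fischer min–max principle. ∎

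The next lemma is a coordinatewise argument in the manner of Assouad (1983), with a sparse prior.

**Lemma A.4.** *In a block model, every predictor has, for some feasible $\beta$, risk at least*

$$
\min\Big\{\frac p{16}\sum_ja_j^2,\ \frac{a_J}{32}\Big\}.
$$

*Proof.* Projecting the predictor onto the affine space in (9) does not increase its loss. We may thus assume that it has the form (9) with real coefficients $\hat\beta_j$. The vectors $e_j-\mathbf u$ have Gram matrix $\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/M\succeq\frac12\mathbf I$. So the loss is at least $\frac12\sum_ja_j^2(\hat\beta_j-\beta_j)^2$.

Put $\pi=\min\{p/2,\ 1/(4\sum_ja_j)\}$. Independently in each block $C$, set at most one coordinate of $\beta$ to 1, choosing each with probability $\pi$. Since $|C|p\le1$, no coordinate is chosen with probability at least $1/2$. Let $\mu$ be this distribution conditioned on feasibility.

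Before conditioning, Markov's inequality shows that the blocks not containing $j$ contribute at most $1/2$ to $\sum_la_l\beta_l$ with probability at least $1/2$. As $a_j\le1/2$, it follows that $\mu(\beta_j=1)\ge\pi/2$.

Take a feasible $\beta$ with $\beta_j=1$, and obtain $\beta'$ by setting that coordinate to zero. Then $\beta'$ is feasible, and

$$
\mu(\beta')\ge\frac{\mu(\beta)}{2\pi}\ge\frac{\mu(\beta)}p,
\qquad
\Pr\nolimits_{\beta'}(y^n)\ge p\Pr\nolimits_\beta(y^n)\quad\text{for all }y^n.
$$

Thus $(\beta',y^n)$ has at least the joint probability of $(\beta,y^n)$. Summing over these pairs and using $z^2+(1-z)^2\ge1/2$ gives

$$
\mathbb E(\hat\beta_j-\beta_j)^2\ge\tfrac12\mu(\beta_j=1)\ge\pi/4.
$$

The Bayes risk is therefore at least $\frac\pi8\sum_ja_j^2$. The claim follows from $\sum_ja_j^2\ge a_J\sum_ja_j$. ∎

**Choice of parameters.** By Lemma A.3, a block model belongs to the class defining $\mathcal R^*$ if

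$$
2J+3\le K\qquad\text{and}\qquad4a_l^2/m\le s_{4l-3}\quad(1\le l\le J). \tag{10}
$$

To see this, match the first list of eigenvalues with $\kappa_2,\kappa_3,\kappa_4\ge2$, and the second with $\kappa_1,\kappa_5,\kappa_9,\dots$.

Put $t=\min\{1,\Psi_{d^*}\}>0$. Consider only the indices $j\le d^*$ with $s_j>0$, and set $z_j=t^2/s_j$. By (2) and monotonicity,

$$
\sum_js_jv^{\max\{1,z_j\}}\ge t. \tag{11}
$$

**Case 1: some $j$ satisfies $z_j\ge16$ and $jt\ge v^{-z_j/2}$.** Use the peaked model with

$$
m=\lfloor z_j/16\rfloor,\qquad p=(v/2)^m,\qquad J=\lceil1/(pt)\rceil,\qquad a_l=t/12.
$$

We have $p\ge v^{2m}$, $1/t\le jv^{8m}$ and $2m\le v^{-m}$. Hence

$$
Jm\le\frac{2m}{pt}\le jv^{5m}\le\frac{jv}{16}\le\frac{\min\{K,M,n\}}{16}.
$$

All size constraints hold, and $4J\le j$. Since $m\ge z_j/32$,

$$
4a_l^2/m=t^2/(36m)\le s_j\le s_{4l-3},
$$

so (10) holds. Lemma A.4 gives risk at least $\min\{t/2304,\ t/384\}$.

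**Case 2: there is no such $j$.** Every index with $z_j\ge16$ then has $v^{z_j}<(jt)^{-2}$. These indices contribute to (11) at most

$$
\frac{t^2}{16}\sum_{j\ge1}\min\{1,(jt)^{-2}\}\le\frac{t^2}{16}\cdot\frac2t=\frac t8.
$$

Let $k\le d^*$ be the number of indices with $z_j<16$. Then $k\ge1$ and $v\sum_{j\le k}s_j\ge t/2$. Choose

$$
m=1,\qquad J=\lceil k/24\rceil,\qquad a_l=\tfrac12\sqrt{s_{4l-3}}.
$$

Since $4J-3\le k$ and $\kappa_1\le n$, we have $t/8<a_l\le1/2$. Since $k\le\min\{K,M\}$ and $K,M\ge8$, both $J\le M/2$ and (10) hold. Moreover,

$$
\sum_{l\le J}a_l^2\ge\frac14\sum_{l\le J}s_{24l-23}\ge\frac1{96}\sum_{j\le k}s_j\ge\frac t{192v}.
$$

If $d^*\le n$, use the peaked model, which needs $J\le n/3$ block demonstrations. If $d^*>n$, then $Mv\ge1$ and we use the diffuse model. In that case $k\le n/v\le3n\lfloor N/2\rfloor$, so $\lceil n/8\rceil\le n/3$ blocks suffice.

In both models $p\ge v/4$. Lemma A.4 gives risk at least $\min\{t/12288,\ t/256\}$.

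In each case the risk is at least $2^{-14}t$. When $d^*=\min\{K,M,n\}$, only peaked models are used, which proves the last statement of the theorem. ∎

### A.4 Proof of Theorem 4.6

Put $s=\kappa/n$ and $\tau=\delta/4$. If $\hat y\ne y^*$, then $\|Z\|_\infty\ge\delta/2$, and so $\|S_\tau(Z)\|\ge\tau$. We have $r_y\le s$ and $\sqrt{2s}\le\delta/8$, so Lemma A.2 applies with $z=\delta/8$. Also $\mathbb E\|Z\|^2\le s\operatorname{tr}\mathbf A\le sn$. By Markov's inequality,

$$
\Pr(\hat y\ne y^*)\le\frac{32sn}{\delta^2}\,v^{\delta^2/(512s)}\le\frac n4\,v^{\delta^2/(512s)}.
$$

For the converse, use the peaked model with $J=2$, $a_1=a_2=\delta$ and $m=\lceil4\delta^2/s\rceil$. Then $m\le5\delta^2/s\le5n/32$, so $2m\le n/3$. By Lemma A.3, all eigenvalues are at most $\kappa$.

The choices $\beta=(1,0)$ and $\beta=(0,1)$ both have gap $\delta$, and their most likely query labels differ. Under each of them, all demonstrations receive label 1 with probability $p=(v/2)^m$. Every label predictor therefore errs under one of them with probability at least

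$$
p/2\ge v^{2m+1}\ge v^{11\delta^2/s}.\qquad∎
$$

## B Proofs of Properties

### B.1 Evaluation of the Rate

**Proof of Corollary 4.4.** If $dv\sqrt s\le1$, then $\Psi=dsv$ solves (2). Otherwise $z=\Psi_d^2/s$ exceeds $1$ and satisfies $\sqrt z\,v^{-z}=d\sqrt s$. Since $1\le\sqrt z\le v^{-z}$,

$$
z\le\frac{\log(d\sqrt s)}{\log(1/v)}\le2z.
$$

This proves (4).

For $s>1$, (5) is trivial because the loss is at most $2$. For $s\le1$, use $d\le\lceil n/v\rceil\le n/v^2$ in the second case of (4), and $dsv\le\sqrt s$ in the first.

If $K,M\ge n/v$, then $d^*=\lfloor n/v\rfloor$. For $\kappa\ge2$ and $n\ge8$, this gives $d^*v\sqrt s\ge\sqrt{n/2}\ge n^{1/3}$. Hence

$$
\frac{\log(d^*\sqrt s)}{\log(1/v)}\ge1+\frac{\log n}{3\log(1/v)},
$$

and Theorem 4.3 shows that (5) is sharp. ∎

**Power-law spectra.** Let $\kappa_j=8j^{-\gamma}$ with $0<\gamma<1$, and take $v=1/2$ and $d=n\ge8$. At $t_0=(8/n)^{1/(2-\gamma)}$, the right side of (2) equals

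$$
t_0^2\sum_{j\le n}G(jt_0),\qquad G(x)=x^{-\gamma}2^{-\max\{1,x^\gamma\}}.
$$

The function $G$ is decreasing and integrable, so this is at most $t_0\int_0^\infty G$. The terms with $j\le1/t_0$ contribute at least $t_0/4$. By monotonicity, $\Psi_n$ lies between $t_0$ and this sum. Thus $\Psi_n\asymp n^{-1/(2-\gamma)}$, with constants depending on $\gamma$.

### B.2 Risk without Projection

Let $K,M,n\ge8$ and $2\le\kappa\le n$. Use the peaked model with $m=1$, $J=\lceil\min\{K,M,n\}/24\rceil$, $a_j^2=\kappa/(4n)$ and $\beta=0$. Put $\eta=v/2$.

The predictor $\hat P$ is the value at $x_Q$ of the least-squares fit from $\mathcal V$ to the responses $(e_{Y_i})_i$. Changing the label in block $j$ from 2 to 1 changes these responses by the restriction of $g_j/(1-\eta)\in\mathcal V$ to the demonstrations. It therefore changes $\hat P$ by $a_j(e_j-\mathbf u)/(1-\eta)$. By independence,

$$
\mathbb E\|\hat P-\phi_Q\|^2=\frac\eta{1-\eta}\Big(1-\frac1M\Big)\sum_ja_j^2
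\ \ge\ \frac{\min\{K,M,n\}\,\kappa v}{256\,n}.\qquad∎
$$
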